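\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\rms}[1]{[\![#1]\!]}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{How a bump wanders in a finite noiseless network\\ of heterogeneous theta neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bump of activity in a spiking network is a standard model of short term memory. In mean field theory the bump stays where it is put, but in a finite network it moves. Here we prove its law of motion for a noiseless ring of $N$ theta neurons. We assume independent excitabilities with a smooth compactly supported density and a smooth, even, positive semidefinite coupling kernel, and we start the network in a stationary bump that is linearly stable for the rate equation. For every synaptic rate $\beta$, the bump keeps its shape and, on the time scale $\sqrt N$, follows the gradient flow of a Gaussian random landscape. It comes to rest at a location that does not depend on $\beta$ in the limit, and remains there at least until time $N^{1/2+1/300}$. The speed increases with $\beta$ according to an explicit friction coefficient, which contains a contribution from neurons at threshold that the rate equation lacks.
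\end{abstract}

\section{Introduction}

An animal can remember the location of a stimulus for many seconds, although a single neuron forgets its input in tens of milliseconds. The usual explanation is collective. Recurrent coupling sustains a localized bump of firing, and the position of the bump is the memory. In an infinite network with translation invariant coupling the bump can rest anywhere. In a finite network it moves, and this motion limits the lifetime of the memory.

Qiu and Chow~\cite{QC14} asked when mean field theory fails for a finite network of theta neurons. With Mexican hat coupling, their simulations agreed with mean field theory for slow synapses. For fast synapses the bump wandered, although the mean field bump appeared stable. They proposed to study this with the $1/N$ expansion of~\cite{BC13}, which they developed formally in~\cite{QC18}. Wandering in deterministic spiking networks has also been studied through simulations, reduced models and travelling waves~\cite{LC01,CC06,ADW}.

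It has long been understood, from simulations and formal perturbation theory, that heterogeneity makes a bump drift to preferred sites~\cite{Zhang,RSW,IHT,KE,SDG}. The rigorous laws of motion known to us for finite networks all require noise. The closest are those of Lu\c con and Poquet~\cite{LP}, for a disorder-induced rotation on the time scale $\sqrt N$ in the noisy Kuramoto model, and of Agathe-Nerine~\cite{AN}, for bumps of Hawkes processes. Without noise, the Gronwall estimates behind the mean field limit~\cite{Lan} stop at times of order $\log N$. For Hamiltonian particles, stable states are known to persist for a small power of $N$~\cite{CR}. Here we follow a noiseless spiking network long enough to see its bump move a macroscopic distance and stop.

We place $N$ neurons at the sites $x_j=j/N$ of the ring $\mathbb R/\mathbb Z$ and take the noiseless equations of~\cite{QC14},
\begin{align}
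\dot\theta_j&=1-\cos\theta_j+\big(I_j+u(x_j,t)\big)(1+\cos\theta_j),\label{micro1}\\
\partial_tu(x,t)&=-\beta u(x,t)+\frac\beta N\sum_{j=1}^Nw(x-x_j)\,\dot n_j(t).\label{micro2}
\end{align}
Here $u$ is the synaptic drive, $\beta>0$ is the synaptic rate, and $n_j$ counts the spikes of neuron $j$, that is, the passages of $\theta_j$ through $\pi$. Under a constant total input $q$ a neuron fires at rate $f(q)=\sqrt{\max(q,0)}/\pi$. We write $W$ for convolution with $w$, $\varphi_X=\varphi(\cdot-X)$ for a translate, and $\|\cdot\|$ for the supremum norm on the ring. Our assumptions are the following.

\begin{itemize}
\item[(A1)] The kernel $w$ is $C^\infty$ and even, with nonnegative Fourier coefficients.
\item[(A2)] The excitabilities $I_j$ are independent, with a $C^\infty$ compactly supported density $g$. We set $F(c)=\int g(I)f(I+c)\,dI$.
\item[(A3)] The bump $U$ is a nonconstant solution of $U=WF(U)$. The eigenvalue $1$ of $WF'(U)$, which belongs to $U'$, is simple and is the largest. This is linear stability, modulo translation, for the rate equation $\partial_tu=\beta(-u+WF(u))$.
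\item[(A4)] The network starts in the bump: $u(\cdot,0)=U$ and, given the $I_j$, the phases are independent and stationary. That is, $\theta_j(0)$ is distributed uniformly in time along its cycle if $I_j+U(x_j)>0$, and is at the stable rest point otherwise.
\end{itemize}

The Mexican hat $ae^{-a|x|}-e^{-|x|}$, $a=2.6$, of~\cite{QC14} has the nonnegative Fourier transform $2(a^2-1)k^2/[(a^2+k^2)(1+k^2)]$. It therefore satisfies (A1) after periodization and Gaussian smoothing. For an example of (A3) with any $g$, put $c(A)=\int\cos(2\pi x)F(A\cos2\pi x)\,dx$. Since $c(A)/A$ is positive for large $A$ and tends to zero, there is an open set of $A>0$ where it is positive with negative derivative. For these $A$, the profile $U=A\cos2\pi x$ is a bump for $w=(A/c(A))\cos2\pi x$, and the nonzero eigenvalues are $1$ and $Ac'(A)/c(A)<1$.

The motion is governed by a friction coefficient and a random force,
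\begin{align}
\Gamma&=\frac1\beta\int U'^2F'(U)\,dx+\frac14\int U'^2g(-U)\,dx,\label{Gamma}\\
H_N(X)&=-\frac1{\sqrt N}\sum_{j=1}^NU'_X(x_j)\,f\big(I_j+U_X(x_j)\big).\label{force}
\end{align}
Since $F(U)$ is nonconstant, $\Gamma>0$. The force is the derivative of the landscape $\frac2{3\pi\sqrt N}\sum_j(I_j+U_X(x_j))_+^{3/2}$. Throughout, $\gamma=1/300$.

\begin{theorem}\label{thm1}
Assume (A1)--(A4) and fix any $\beta>0$. With probability tending to one as $N\to\infty$, there is a continuous real function $X(t)$ with $X(0)=0$ such that, for all $0\le t\le N^{1/2+\gamma}$,
\[
\|u(t)-U_{X(t)}\|\le N^{-1/5},\qquad
\Big|\Gamma X(t)-\frac1{\sqrt N}\int_0^tH_N(X(s))\,ds\Big|\le N^{-\gamma}.
\]
\end{theorem}

Let $H$ be the centered stationary Gaussian process on the ring with covariance
\[
\E H(X)H(X')=\int U'_X\,U'_{X'}\operatorname{Cov}\big(f(I+U_X),f(I+U_{X'})\big)\,dx,\qquad I\sim g.
\]

\begin{theorem}\label{thm2}
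Assume (A1)--(A4). Almost surely the equation $\dot Y=H(Y)$, $Y(0)=0$, has a unique solution, which converges monotonically to a zero $Y_\infty\ne0$ of $H$. The networks and $H$ can be realized on one probability space so that, for every $\beta>0$,
\[
\sup_{0\le t\le N^{1/2+\gamma}}\big\|u(t)-U_{Y(t/(\Gamma\sqrt N))}\big\|\longrightarrow0\quad\text{in probability}.
\]
In particular, the mean field prediction $\sup_{t\le t_N}\|u(t)-U\|\to0$ holds in probability if and only if $t_N=o(\sqrt N)$.
\end{theorem}

Without noise there is no martingale to estimate, and nothing restores the independence of the neurons. We use instead a law of large numbers that holds at once for all drives the network could produce. At time $\sqrt N$ it bounds the fluctuations by about $N^{-1/4}$. This just fails to suffice, because the square of this bound is as large as the force $N^{-1/2}H_N$. The main work is to gain a further power of $N$, which we do in Lemmas~\ref{lem:rms} and~\ref{lem:adiabatic}.

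\section{Population response and mean field equation}

Constants $C$ may depend on $w,g,U,\beta$, but not on $N$ or on time. We call a kernel \emph{rapid} if it vanishes for $t<0$ and is $O((1+t)^{-p})$ for every $p$. The symbol $*$ is convolution in time, $k_\beta(t)=\beta e^{-\beta t}1_{t>0}$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ pairing on the ring.

With $V=\tan(\theta/2)$, a neuron with total input $q(t)$ obeys $\dot V=V^2+q$. Thus $V=-\dot y/y$ with $\ddot y+qy=0$, and the spikes are the zeros of $y$. Let $n(s,t)$ be their number in $(s,t]$. By Sturm comparison, spikes are at least $\pi/\sqrt{\sup q}$ apart, and there is at most one in an interval where $q\le0$. Moreover, if $|q-\kappa|\le D$ on $(s,t]$, then
\begin{equation}\label{sturm}
|n(s,t)-(t-s)f(\kappa)|\le1+(t-s)\big(f(\kappa+D)-f(\kappa-D)\big).
\end{equation}
Since $|f(\kappa+D)-f(\kappa-D)|\le CD/\sqrt{|\kappa|+D}$ and $g$ is bounded, we also have, for bounded $c$ and $D$,
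\begin{equation}\label{fL2}
\E|f(I+c+D)-f(I+c-D)|^2\le CD^2\log(2+1/D).
\end{equation}

If $|u|\le B$ up to time $t$, the spacing of spikes gives $\beta\int_0^te^{-\beta(t-s)}dn_j\le\beta+\sqrt{C+B}/\pi$. By (\ref{micro2}), the supremum $B$ of $|u|$ then satisfies $B\le C+C\sqrt B$. So the solution is global, and $|\partial_x^pu|\le C_p$ for all $p$, with deterministic constants. We put $u=U$ for $t<0$. Let $\mathcal A$ be the set of all measurable drives $v(x,t)$ that obey these bounds and equal $U$ for $t<0$.

A \emph{test neuron} has excitability $I\sim g$, receives a prescribed drive $v(t)$ that is constant before some time, and is stationary until that time in the sense of (A4). The next lemma describes its mean rate. Continuation to complex $I$ is the idea behind the Ott--Antonsen reduction~\cite{OA,Laing14,MPR}. We combine it with an almost analytic extension of $g$, as in the Helffer--Sj\"ostrand formula~\cite{DS}.

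\begin{lemma}\label{lem:response}
For drives $v$ and constants $c$ in a fixed bounded range, there is a bounded causal functional $R$ with $\E n(s,t)=\int_s^tR[v]$ and
\begin{gather}
|R[v_1](t)-R[v_2](t)|\le C\sup|v_1-v_2|,\label{Lip}\\
|R[v](t)-F(c)-K_c*(v-c)(t)|\le C\int_0^\infty\frac{|v(t-s)-c|^2}{(1+s)^4}\,ds.\label{quad}
\end{gather}
The kernel $K_c$ and its derivatives in $c$ and in $t>0$ are rapid, uniformly in $c$. Its Laplace transform is
\begin{equation}\label{chi}
\chi_c(\lambda)=\frac1\pi\int_0^\infty g(s^2-c)\frac{4s^2}{\lambda^2+4s^2}\,ds,\qquad\Re\lambda>0,
\end{equation}
and $\chi_c(0)=F'(c)$, $\chi_c'(0)=-g(-c)/4$.
\end{lemma}

\begin{proof}
Let $\zeta=I+i\sigma$ lie in a bounded set, with $\sigma>0$. Let $y$ solve $\ddot y+(\zeta+v)y=0$ and equal $\exp(-it\sqrt{\zeta+v(-\infty)})$ in the remote past. Put $m=-\dot y/y$ and $A(t)=\int_{-\infty}^t|y|^2$. Differentiation gives $-\Im(\dot y\bar y)=\sigma A$. Hence $y\neq0$, and $m$ is analytic in $\zeta$ with $\Im m>0$.

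The coefficients are bounded, so $|y(t)|^2+|\dot y(t)|^2\le C(A(t)-A(t-1))$. Together with $\sigma A\le|y\dot y|$, this gives $A(t-1)\le(1-\sigma/C)A(t)$ and $\sigma^2A/C\le|y|^2\le CA$. Therefore
\begin{equation}\label{decay}
|m|\le C/\sigma,\qquad|y(s)/y(t)|\le C\sigma^{-1}e^{-\sigma(t-s)/C}\quad(s\le t).
\end{equation}

At $\sigma=0$, the test neuron corresponds to the real solution $\Re(e^{i\omega}y)$ with $\omega$ uniform on the circle. For almost every $I$, its mean count is the limit as $\sigma\downarrow0$ of
\[
\frac1\pi\int_s^t\Im m=\frac{\arg y(s)-\arg y(t)}\pi.
\]
Indeed, if $I+v(-\infty)>0$, the limiting $y$ never vanishes and has decreasing argument, and we average over $\omega$. Otherwise the limiting $y$ is real, and each of its zeros, being simple, contributes a half turn. These quantities are bounded as $\sigma\downarrow0$: since $y+i\dot y=(1-im)y$, the argument of $y$ is within $\pi/2$ of that of $y+i\dot y$, which has a bounded time derivative.

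Choose a smooth compactly supported extension $\tilde g$ of $g$ to $\mathbb C$ with $\bar\partial\tilde g=O(|\sigma|^p)$ for all $p$. Apply Stokes' formula to $\tilde g(\zeta)m(\zeta+i\epsilon,t)$ and let $\epsilon\downarrow0$. This gives $\E n(s,t)=\int_s^tR[v]$ with
\[
R[v](t)=\frac2\pi\Re\int_{\sigma>0}\bar\partial\tilde g(\zeta)\,m(\zeta,t)\,dI\,d\sigma.
\]
Integration against $|\bar\partial\tilde g|$ turns any bound $\sigma^{-p}e^{-\sigma t/C}$ into a rapid kernel. For two drives, the Wronskian identity reads
\[
(m_1-m_2)(t)=\int_{-\infty}^t(v_1-v_2)(s)\frac{y_1(s)y_2(s)}{y_1(t)y_2(t)}\,ds,
\]
so (\ref{decay}) gives (\ref{Lip}).

For $v_2\equiv c$ we have $m_2=i\sqrt{\zeta+c}$ and $R[c]=F(c)$. The Riccati equation for $\Delta=m_1-m_2$ gives $\Delta=e^{2m_2t}*(v_1-c+\Delta^2)$. By the Wronskian identity and Cauchy--Schwarz, $|\Delta|^2\le C\sigma^{-5}e^{-\sigma t/C}*|v_1-c|^2$. This proves (\ref{quad}) with
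\[
K_c(t)=\frac2\pi\Re\int_{\sigma>0}\bar\partial\tilde g\,e^{2it\sqrt{\zeta+c}}\,dI\,d\sigma=\frac1\pi\int_{I>-c}g(I)\sin\big(2t\sqrt{I+c}\big)\,dI.
\]
The first expression shows that $K_c$ and its derivatives are rapid, and the second gives (\ref{chi}). Finally, $\chi_c(0)=\frac1\pi\int_0^\infty g(s^2-c)\,ds=F'(c)$, and as $\lambda\downarrow0$,
\[
\chi_c(0)-\chi_c(\lambda)=\frac1\pi\int_0^\infty\frac{g(s^2-c)\lambda^2}{\lambda^2+4s^2}\,ds=\frac\lambda4g(-c)+o(\lambda).\qedhere
\]
\end{proof}

We measure the departure of the network from mean field theory by
\[
\nu(\varphi;s,t)=\frac1N\sum_j\varphi(x_j)n_j(s,t)-\int_s^t\!\!\int\varphi(x)R[u(x,\cdot)](t')\,dx\,dt',
\]
where only positive times are counted. With $e_l(x)=e^{2\pi ilx}$, put
\[
|\nu|(s,t)=\sum_{l\in\mathbb Z}(1+|l|)^{-3}|\nu(e_l;s,t)|.
\]
For smooth $\varphi$ we have $|\nu(\varphi_X;s,t)|\le C_\varphi|\nu|(s,t)$. Equation (\ref{micro2}) becomes
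\begin{equation}\label{MF}
u=k_\beta*WR[u]+\xi,\qquad\xi(x,t)=\beta\int_0^te^{-\beta(t-s)}\,d_s\nu(w_x;0,s),
\end{equation}
with $\xi=0$ for $t\le0$. Integration by parts gives
\begin{equation}\label{xinu}
\|\xi(t)\|\le C\int_0^\infty e^{-\beta h}|\nu|(t-h,t)\,dh.
\end{equation}
Mean field theory is (\ref{MF}) with $\xi=0$, and every translate of $U$ is a stationary solution.

\section{Positive semidefinite coupling}

We now show that a small $\xi$ can only translate the bump. Let $M(t)=W\,(k_\beta*K_{U(\cdot)})(t)$. This is a rapid kernel of operators on continuous functions, each a multiplication followed by $W$. Put
\[
\bar M(t)=1_{t>0}\int_t^\infty M,\qquad\psi=F'(U)U',\qquad P=\Gamma^{-1}U'\langle\psi,\cdot\rangle.
\]
Note that $W\psi=U'$. The sign argument in the next proof is the one used for negative imaginary systems in control theory~\cite{LaPe}.

\begin{lemma}\label{lem:linear}
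There is a rapid operator kernel $G$ such that every bounded $b(x,t)$, $t\in\mathbb R$, continuous in $x$, satisfies
\begin{equation}\label{split}
b=z+G*z+P\,\bar M*b,\qquad\frac d{dt}\langle\psi,\bar M*b\rangle=\langle\psi,z\rangle,\qquad\text{where }z=b-M*b.
\end{equation}
\end{lemma}

\begin{proof}
The transform $\hat M(\lambda)=\beta(\beta+\lambda)^{-1}W\chi_U(\lambda)$ is compact, analytic for $\Re\lambda>0$ and smooth up to the imaginary axis. It is $O(|\lambda|^{-2})$ at infinity, as are all its derivatives.

Suppose that $a=\hat M(\lambda)a\ne0$ with $\Re\lambda\ge0$. By (A1) we can write $a=W^{1/2}a_1$, where $(1+\lambda/\beta)a_1=W^{1/2}\chi_UW^{1/2}a_1$. Hence
\[
(1+\lambda/\beta)\int|a_1|^2=\int\chi_U(\lambda)|a|^2.
\]
By (\ref{chi}) and continuity, $\Im\lambda\cdot\Im\chi_U\le0$, so $\lambda$ is real. Then $\chi_U(\lambda)\le F'(U)$, while (A3) says that $W^{1/2}F'(U)W^{1/2}\le1$. This forces $\lambda=0$ and $a\propto U'$.

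Thus $1-\hat M$ is invertible on the closed half plane except at $0$. There its kernel is spanned by $U'$ and its cokernel by $\psi$. Lemma~\ref{lem:response} gives
\begin{equation}\label{GammaM}
-\langle\psi,\hat M'(0)U'\rangle=\int U'^2\big(\chi_U(0)/\beta-\chi_U'(0)\big)\,dx=\Gamma>0.
\end{equation}
The scalar Schur complement therefore has a simple zero, and $\hat G=(1-\hat M)^{-1}-1-P/\lambda$ is analytic inside the half plane and smooth up to its boundary. Moreover, $\hat G+P/(1+\lambda)$ and all its derivatives are $O(|\lambda|^{-2})$. By Fourier inversion, $\hat G$ is the transform of a rapid kernel.

Since $\langle\psi,\hat M(0)\,\cdot\rangle=\langle\psi,\cdot\rangle$, we have
\[
(1+\hat G)(1-\hat M)=1-P\,\frac{\hat M(0)-\hat M(\lambda)}\lambda.
\]
This is an identity between integrable kernels, so it applies to bounded $b$ and gives the first formula. The second follows from $\frac d{dt}\bar M*b=\hat M(0)b-M*b$.
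\end{proof}

\begin{lemma}\label{lem:mod}
Suppose that $\sup\|\xi\|$ on $[0,t_1]$ is below a small constant, which is independent of $t_1$. Then on this interval there are a Lipschitz function $X$ with $X(0)=0$ and a function $e\ge\|u-U_X\|+|\dot X|+\|\xi\|$ such that
\[
\sup e\le C\sup\|\xi\|,\qquad\int e^2\le C\int\|\xi\|^2,
\]
and, for $s<t$,
\begin{equation}\label{drift}
\Gamma\big(X(t)-X(s)\big)=-\nu(U'_{X(s)};s,t)+\frac{\langle\psi_{X(s)},\xi(t)-\xi(s)\rangle}\beta+O\Big(\int_s^te\,\big(e+|X-X(s)|\big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $M_X$, $\bar M_X$, $G_X$ be the kernels belonging to $U_X$. Define
\[
\Psi(X,t)=\langle\psi_X,\bar M_X*(u-U_X)(t)\rangle=\int_0^\infty\!\!\int\mu(x-X,s)\big(u(x,t-s)-U_X(x)\big)\,dx\,ds,
\]
where $\mu(x,s)=U'(x)\int_s^\infty k_\beta*K_{U(x)}$. Both $\mu$ and $\partial_x\mu$ are rapid. We put $X=0$ for $t\le0$ and continue $X(t)$ by the condition $\Psi(X(t),t)=0$. Let
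\[
d(t)^2=\int_0^\infty(1+s)^{-4}\|u(t-s)-U_{X(t)}\|^2\,ds.
\]
This function is continuous and vanishes for $t\le0$. By (\ref{GammaM}), $\partial_X\Psi=\Gamma+O(d)$. Since $\Psi$ is Lipschitz in $t$, the continuation is possible as long as $d$ is small.

Fix $t$ and apply Lemma~\ref{lem:linear}, translated by the constant $X=X(t)$, to $b=u-U_X$. By (\ref{MF}) and (\ref{quad}), both $z-\xi$ and $G_X*(z-\xi)$ are $O(d(t)^2)$ at time $t$. The last term in the first formula of (\ref{split}) vanishes at time $t$, and the second formula gives $\partial_t\Psi$. Hence
\begin{equation}\label{ode}
(\Gamma+O(d))\dot X=-\langle\psi_X,\xi\rangle+O(d^2),\qquad\|u-U_X\|+|\dot X|\le C(\xi^*+d^2),
\end{equation}
where $\xi^*=\|\xi\|+(1+t)^{-2}*\|\xi\|$.

In the definition of $d$, use $\|u(t-s)-U_{X(t)}\|\le\|u(t-s)-U_{X(t-s)}\|+C\int_{t-s}^t|\dot X|$ and Cauchy--Schwarz. This gives
\[
d^2\le C(1+t)^{-2}*(\xi^{*2}+d^4).
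\]
By continuity, $\sup d\le C\sup\|\xi\|$, so $X$ exists on all of $[0,t_1]$. Integrating and absorbing the term $d^4$ gives $\int d^2\le C\int\|\xi\|^2$. We take $e=\|u-U_X\|+|\dot X|+\|\xi\|+d$.

For constant $X$, the definition of $\xi$ and the identity $W\psi=U'$ give
\[
\int_s^t\langle\psi_X,\xi\rangle=\nu(U_X';s,t)-\beta^{-1}\langle\psi_X,\xi(t)-\xi(s)\rangle.
\]
Integrating (\ref{ode}) with $\psi_X$ frozen at $X(s)$ now yields (\ref{drift}).
\end{proof}

\section{Analysis of finite $N$ fluctuations}

We use the scales
\[
T=N^{1/2+\gamma},\qquad\delta=\sqrt{T/N},\qquad J=\lceil N^{8\gamma}\rceil,\qquad L=\lceil N^{1/8+6\gamma}\rceil,\qquad\delta_1=\delta/\sqrt J.
\]
They satisfy
\begin{equation}\label{scales}
T\delta^2=N^{2\gamma},\qquad J^{7/2}L\delta\le CN^{-1/100},\qquad\delta/L\le C\delta_1^{3/2}.
\end{equation}
All times below lie in $[0,CT]$. Each estimate holds for every fixed $C$, so windows that overhang the end cause no difficulty. We write $A\prec B$ if, for every $\epsilon>0$, with probability tending to one, $|A|\le N^\epsilon B$ for all values of the parameters at once.

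For a drive $v\in\mathcal A$, consider the $N$ test neurons with drives $v(x_j,\cdot)$ and with the excitabilities and initial phases of the network. For fixed $v$ they are independent, and for $v=u$ they are the network. Let $Z=(Z_j)$ be a family in which $Z_j$ is a function of the $j$th test neuron, and put
\[
\D Z=\frac1N\sum_j(Z_j-\E Z_j),\qquad\|Z\|_2^2=\max_j\E|Z_j|^2,\qquad\|Z\|_\infty=\max_j\sup|Z_j|.
\]
Expectations and suprema are always taken over the excitability and the initial phase, \emph{with the drive and all other parameters frozen}. Define the counting error
\[
r(s,t;X)=n(s,t)-(t-s)f(I+U_X(x)).
\]
Let $\varphi$ be $U'$ or one of the $e_l$ with $|l|\le N$. By (\ref{Lip}), $R[u]$ is uniformly Lipschitz in $x$. Replacing its integral by a Riemann sum, we get for $v=u$
\begin{equation}\label{decomp}
\nu(\varphi_X;s,t)=\D[\varphi_Xr(s,t;X)]+(t-s)\,\D[\varphi_Xf(I+U_X)]+O\big((t-s)\|\varphi\|_{C^1}/N\big).
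\end{equation}
The second term does not involve the dynamics. Since $f$ is H\"older of order $1/2$, Hoeffding's inequality on a grid of mesh $N^{-4}$ gives
\begin{equation}\label{quenched}
\D[\varphi_Xf(I+U_X)]\prec N^{-1/2},\qquad H_N(X)-H_N(X')\prec|X-X'|^{1/2}+N^{-1/2}.
\end{equation}
For the second bound we used $\int U'F(U)=0$, which implies
\begin{equation}\label{centered}
\D[U_X'f(I+U_X)]=-N^{-1/2}H_N(X)+O(1/N).
\end{equation}

We treat the first term of (\ref{decomp}) by bracketing, using two standard facts~\cite{VW}. The first is Bernstein's inequality: for independent $Z_j$,
\[
|\D Z|\le C\big(\|Z\|_2\sqrt{a/N}+\|Z\|_\infty\,a/N\big)
\]
except with probability $4e^{-a}$. The second is the Kolmogorov--Tikhomirov bound: a bounded set in $C^p$ of a three-dimensional box is covered by $\exp(C\eta^{-3/p})$ sets of uniform diameter $\eta$.

\begin{lemma}\label{lem:ulln}
Consider all sums
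\[
Z=\sum_{0\le k\le CT}c_k\,\varphi_{X_k}(x)\,r(\tau+k,\tau+k+h;X_k)
\]
with $v\in\mathcal A$, $\varphi$ as above, complex $|c_k|\le1$, arbitrary $X_k$, $0\le\tau<1$ and $0\le h\le T$. Simultaneously for all of them,
\[
\D Z\prec\delta\|Z\|_2+\delta^2\|Z\|_\infty+1/N.
\]
\end{lemma}

\begin{proof}
Let $\eta=N^{-20}$. We divide the parameters into cells. First we fix $\varphi$ and specify $c_k$, $X_k$ modulo $1$, $\tau$ and $h$ to precision $\eta$. This leaves $\exp(CT\log N)$ choices. Let $\tau_0,h_0$ be the rounded values.

For each step $[t,t+1]$ of the two lattices $\tau_0+\mathbb Z$ and $\tau_0+h_0+\mathbb Z$, with $-1\le t\le CT$, consider the map $\theta(t)\mapsto\theta(t+1)$ of lifted phases. It is increasing in $\theta$, and its derivatives of every order in $(x,I,\theta)$ are bounded uniformly over $\mathcal A$. We specify all these maps to precision $\eta$. For every $\epsilon>0$, the total number of cells is at most $\exp(C_\epsilon TN^\epsilon)$.

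The derivative of each map with respect to $I$ is at least $C^{-1}\int_t^{t+1}(1+\cos\theta)$. This is bounded below, because $\theta$ has bounded speed and passes $\pi$ with speed $2$. Choose a drive $v^*$ in the cell. Let $\theta^\pm$ be the phases under the drives $v^*\pm C_0\eta1_{t>-1}$, with $C_0$ large. By induction along each lattice, every $v$ in the cell satisfies
\[
\theta^-+C_0\eta/C\le\theta^v\le\theta^+-C_0\eta/C
\]
at all nonnegative lattice times. For large $C_0$, this margin also absorbs the rounding of $\tau$ and $h$.

Every cumulative spike count entering $Z$ therefore lies between the corresponding counts of $\theta^-$ and $\theta^+$. By (\ref{Lip}), these differ in expectation by at most $C\eta T$. Consequently, any two members of a cell satisfy $|Z_j-Z_j'|\le\Delta_j$, where $\Delta_j$ depends only on the cell and on the data of neuron $j$, and $\E\Delta_j\le1/N$.

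Subdivide the cells according to the dyadic ranges of $\|Z\|_2+1/N$ and $\|Z\|_\infty+1/N$. There are $O(\log^2N)$ pairs of ranges. In each new cell, truncate $\Delta_j$ at twice the bound on $\|Z\|_\infty$ and choose a representative $Z^*$. Throughout the cell, $|\D Z|\le|\D Z^*|+|\D\Delta|+2/N$. Apply Bernstein's inequality to $Z^*$ and $\Delta$ with $a=TN^{2\epsilon}$, and sum over the cells.
\end{proof}

From now on $v=u$. For a window of length at most one, $r$ is bounded. Thus (\ref{decomp}), (\ref{quenched}) and Lemma~\ref{lem:ulln} give $|\nu|(s,t)\prec\delta$ for such windows. The modes $|l|>N$ contribute only $O((1+t-s)/N^2)$, here and below. By (\ref{xinu}), $\|\xi\|\prec\delta$. So Lemma~\ref{lem:mod} applies and defines the position $X(t)$, with
\begin{equation}\label{sup}
e\prec\delta.
\end{equation}
The bump stays this close to a fixed position over much longer windows.

\begin{lemma}\label{lem:window}
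Let $D$ be the supremum of $|X(t)-X(s)|+\|u(t)-U_{X(s)}\|$ over $0\le t-s\le2JL$. Then $D\prec\delta$.
\end{lemma}

\begin{proof}
For $Z=U'_{X(s)}r(s,t;X(s))$, the bounds (\ref{sturm}) and (\ref{fL2}) give $\|Z\|_2\prec1+JLD$ and $\|Z\|_\infty\le CJL$. Since $N^{-1/2}\le\delta^2$, we obtain
\[
\nu(U'_{X(s)};s,t)\prec\delta+JL\delta(D+\delta).
\]
By (\ref{drift}) and (\ref{sup}), $D$ obeys the same bound. Since $JL\delta\le CN^{-1/100}$, the term containing $D$ can be absorbed.
\end{proof}

The next lemma shows that the fluctuations can be as large as $\delta$ only rarely. The reason is that spike trains with different rates are nearly orthogonal in time, whatever their phases. For a function of time, let
\[
\rms{a}^2=\sup_{0\le\tau<1}\frac1T\sum_{0\le k\le CT}|a(\tau+k)|^2.
\]
This norm dominates the root mean square over time.

\begin{lemma}\label{lem:rms}
Uniformly for $0\le h\le L$,
\[
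\rms{\,|\nu|(t,t+h)\,}+\rms{\,\|\xi(t)\|\,}+\rms{X(t+h)-X(t)}\prec\delta_1,\qquad\int_0^{CT}e^2\prec T\delta_1^2.
\]
\end{lemma}

\begin{proof}
Divide the indices $k$ into blocks of $JL$ consecutive values, and let $X_k$ be the value of $X$ at the first time of the block containing $k$. Put $r_k=r(\tau+k,\tau+k+h;X_k)$. We claim that on each block, for all complex $c_k$,
\begin{equation}\label{bessel}
\E\Big|\sum c_kr_k\Big|^2\prec L\sum|c_k|^2.
\end{equation}
Over the time span of the block, the total input $q$ is within $D\prec\delta$ of the constant $\kappa=I+U_{X_k}(x)$. We split the expectation into three parts.

\emph{Silent neurons, $\kappa<-1/J$.} Here $q<0$, so there is at most one spike. Hence $r_k\in\{0,1\}$, and $r_k=1$ for at most $L+1$ indices. Cauchy--Schwarz gives the required bound.

\emph{Neurons near threshold, $|\kappa|\le1/J$.} By (\ref{sturm}) and (\ref{fL2}), their contribution to $\E r_k^2$ is $\prec1/J+(L\delta)^2\le C/J$. There are $JL$ indices, so Cauchy--Schwarz again suffices.

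\emph{Firing neurons, $\kappa>1/J$.} Write $f=f(\kappa)$, and lift $\alpha=\frac12+\frac1\pi\arctan(V/\sqrt\kappa)$ continuously through the spikes. Then $\lfloor\alpha\rfloor$ counts spikes and $|\dot\alpha-f|\le D\sqrt J$. By (\ref{scales}), $\alpha$ stays within $J^{-2}$ of a linear function of slope $f$ over the block. With the sawtooth $\mathrm s(\alpha)=\alpha-\lfloor\alpha\rfloor-\frac12$, we have
\[
r_k=\mathrm s(\alpha(\tau+k))-\mathrm s(\alpha(\tau+k+h))+O(J^{-2}).
\]
Cut the block into $L$ runs of $J$ indices. By Cauchy--Schwarz over the runs, it is enough to prove on each run that
\begin{equation}\label{run}
\E\Big[1_{\kappa>0}\sup_{\alpha_0,\ |\epsilon_k|\le J^{-2}}\Big|\sum c_k\,\mathrm s(\alpha_0+fk+\epsilon_k)\Big|^2\Big]\le C\log^2J\sum|c_k|^2.
\end{equation}

On $\{\kappa>0\}$, the rate $f$ has a bounded density with bounded support. So $pf$ modulo $1$ has a density bounded uniformly in the integer $p\ne0$. Replace $\mathrm s(\alpha_0+fk+\epsilon_k)$ by the Fourier partial sum of $\mathrm s$ of degree $J^2$, evaluated at $\alpha_0+fk$. For every $\alpha_0$, the resulting sum over $k$ is at most
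\[
\sum_{0<|p|\le J^2}\frac1{|p|}\Big|\sum_kc_ke^{2\pi ipfk}\Big|.
\]
By Parseval's identity, this has $L^2$ norm at most $C\log J\,(\sum|c_k|^2)^{1/2}$.

The error of the replacement at index $k$ is at most
\[
C\min\Big(1,\frac{1}{J^2\operatorname{dist}(\alpha_0+fk,\mathbb Z)}\Big).
\]
Except with probability $C/J$, the $J$ points $fk$ are $J^{-2}$-separated modulo $1$. In that case the squares of these errors sum to at most $C$, for every $\alpha_0$. In the exceptional case they sum to at most $CJ$. This proves (\ref{run}), and hence (\ref{bessel}).

Now take $\sum|c_k|^2=1$ over all indices and $Z=e_l\sum c_kr_k$. This is a sum covered by Lemma~\ref{lem:ulln}, since translating $e_l$ only changes its phase. There are $O(T/(JL))$ blocks, so $\|Z\|_2\prec\sqrt{T/J}$. Also $\|Z\|_\infty\le CL\sqrt T$. Taking the supremum over $(c_k)$ and using (\ref{decomp}) and (\ref{quenched}), we get
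\[
\rms{\,|\nu|(t,t+h)\,}\prec\delta/\sqrt J+L\delta^2\le C\delta_1.
\]
The bound on $\xi$ follows from (\ref{xinu}), by cutting long windows into windows of length at most one. The bound on $e$ follows from Lemma~\ref{lem:mod}. The bound on $X$ follows from (\ref{drift}), whose last term is $\prec L\delta^2$ by Lemma~\ref{lem:window}.
\end{proof}

\section{Motion of the bump}

As the bump moves, it switches a macroscopic number of neurons on and off. We need to count their spikes over the whole journey, without losing one spike in every block.

\begin{lemma}\label{lem:adiabatic}
Let a neuron have bounded total input $q(t)$. Let $\kappa(t)$ be Lipschitz, let $\rho>0$, and put
\[
\Omega=\sqrt{|\kappa|+\rho},\qquad\mathcal E=\frac{|q-\kappa|+\rho}\Omega+\frac{|\dot\kappa|}{\Omega^2}.
\]
For every real step function $\phi$ on a bounded interval, with total variation $\operatorname{TV}\phi$,
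\[
\Big|\int\phi\,\big(dn-f(\kappa)\,dt\big)\Big|\le C\operatorname{TV}\phi+C\sup|\phi|\Big(1+\int\mathcal E\Big).
\]
\end{lemma}

\begin{proof}
First let $\phi=1$. Introduce the Pr\"ufer angle by $V=\Omega\tan\vartheta$. The spikes are the crossings of $\pi/2+\pi\mathbb Z$, all of which are upward, and
\[
\dot\vartheta=\Omega\sin^2\vartheta+\frac q\Omega\cos^2\vartheta-\frac{\dot\Omega}\Omega\sin\vartheta\cos\vartheta.
\]
On an interval where $\kappa\ge-\rho$, this is $\pi f(\kappa)+O(\mathcal E)$. Hence $n-\int f(\kappa)=O(1+\int\mathcal E)$ there.

On an interval where $\kappa\le0$, it is $-\Omega\cos2\vartheta+O(\mathcal E)$. Between two spikes, $\vartheta$ must climb through $(-\pi/4,\pi/4)$ modulo $\pi$, where the first term is negative. Each such climb costs at least $1/C$ of $\int\mathcal E$. Since $f(\kappa)=0$, the same bound holds.

Cut the whole interval into pieces of these two kinds, changing kind only when forced. On each piece other than the first and the last, $\kappa$ travels between $-\rho$ and $0$, so $\int\mathcal E\ge1/2$. The constants from these pieces are therefore absorbed, which proves the case $\phi=1$.

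For general $\phi$, apply this case to each component of $\{\pm\phi>a\}$ and integrate over $a>0$. The number of components integrates to at most $C(\operatorname{TV}\phi+\sup|\phi|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
The first bound follows from (\ref{sup}). For the second, let $X_k=X(k)$ and sum (\ref{drift}) over the unit steps up to an integer $t\le T$. After summation by parts, the terms containing $\xi(k+1)-\xi(k)$ contribute at most
\[
C\sup\|\xi\|+C\sum_k|X_{k+1}-X_k|\,\|\xi(k+1)\|.
\]
Lemma~\ref{lem:rms} and Cauchy--Schwarz show that this and the remaining errors are $\prec\delta+T\delta_1^2$. By (\ref{decomp}) and (\ref{centered}),
\begin{equation}\label{almost}
\Gamma X(t)-\frac1{\sqrt N}\sum_{k<t}H_N(X_k)+\D Z\prec\delta+T\delta_1^2,\qquad Z=\sum_{k<t}U'_{X_k}\,r(k,k+1;X_k).
\end{equation}

To estimate $Z$, introduce the moving average $\bar X(s)=L^{-1}\int_s^{s+L}X$. Lemmas~\ref{lem:window} and~\ref{lem:rms} give
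\[
\dot{\bar X}\prec\delta/L\le C\delta_1^{3/2},\qquad\int_0^T\Big(\|u-U_{\bar X}\|+|X_{\lfloor s\rfloor}-\bar X|+|\dot X|\Big)ds\prec T\delta_1.
\]
Apply Lemma~\ref{lem:adiabatic} with $\kappa=I+U_{\bar X(s)}(x)$, $\rho=\delta_1$ and $\phi=U'_{X_{\lfloor s\rfloor}}(x)$. We obtain
\[
|Z|\le C+C\int_0^T\Big(|\dot X|+\mathcal E+\big|f(\kappa)-f(I+U_{X_{\lfloor s\rfloor}}(x))\big|\Big)ds.
\]
Since $g$ is bounded, $\|\Omega^{-1}\|_2\prec1$ and $\|\Omega^{-2}\|_2\le C\delta_1^{-1/2}$. With (\ref{fL2}) and Minkowski's inequality, this gives $\|Z\|_2\prec T\delta_1$. Using instead $\Omega\ge\sqrt{\delta_1}$ and the H\"older continuity of $f$, we get $\|Z\|_\infty\prec T\sqrt{\delta_1}$. Lemma~\ref{lem:ulln} and (\ref{scales}) now yield
\[
\D Z\prec T\delta\delta_1+T\delta^2\sqrt{\delta_1}\le CN^{-2\gamma}.
\]

The right side of (\ref{almost}) is also $O(N^{-2\gamma})$. By (\ref{quenched}) and (\ref{sup}), replacing the sum by an integral and allowing noninteger $t$ changes the expression by $\prec N^\gamma\sqrt\delta+\delta$, which is smaller still. The total error is $\prec N^{-2\gamma}$, and the theorem follows.
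\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The mean of $H_N$ is $O(N^{-1/2})$, and its summands are independent and bounded. The central limit theorem gives convergence of its finite-dimensional laws to those of $H$. The fourth moment of a centered increment is at most $C|X-X'|^2$, which gives tightness. So $H_N\to H$ in law in the uniform topology. By Skorokhod's theorem, we may realize the excitabilities so that this convergence is almost sure. This realization does not involve $\beta$.

Three properties of $H$ hold almost surely.

(i) By (\ref{fL2}), an increment of $H$ over a short distance $a$ has variance at most $Ca^2\log(1/a)$. Dudley's entropy bound~\cite{Dud} then gives the modulus of continuity $O(a\log(1/a))$. This satisfies Osgood's condition, so $Y$ is unique.

(ii) The variance of $H$ is positive, since $U'F(U)$ does not vanish identically. Hence $H(0)\ne0$. Like each $H_N$, the function $H$ shares the periods of $U$ and has integral zero over one period. So $Y$ converges monotonically to the first zero $Y_\infty$ of $H$ in the direction of the sign of $H(0)$, and $|Y_\infty|$ is less than the least period of $U$.

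(iii) The maximum of a continuous Gaussian process with positive variance over a compact interval has no atoms~\cite{Ylv}. Applying this to $\pm H$ on all rational intervals shows that $H$ takes both signs in every neighborhood of $Y_\infty$.

Let $Y_N(\tau)=X(\Gamma\sqrt N\tau)$. By Theorem~\ref{thm1}, with probability tending to one,
\[
Y_N(\tau)=\int_0^\tau H_N(Y_N)+O(N^{-\gamma})\qquad\text{for all }\tau\le N^\gamma/\Gamma.
\]
By the Arzel\`a--Ascoli theorem and (i), $Y_N\to Y$ uniformly on bounded intervals.

Suppose that $H(0)>0$; the other case is symmetric. By (iii), arbitrarily near $Y_\infty$ there is a closed interval on its left where $H>0$, and one on its right where $H<0$. At some fixed time $Y$ lies between these intervals, and so does $Y_N$ for large $N$. The integral equation then prevents $Y_N$ from crossing either interval outward, since during a crossing the integral has the wrong sign and the error is $O(N^{-\gamma})$. The convergence is therefore uniform up to $\tau=N^\gamma/\Gamma$. With the first bound of Theorem~\ref{thm1}, this proves the convergence of $u$.

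Finally, $Y$ is continuous at $0$, and (ii) gives $U_{Y(\tau)}\ne U$ for every $\tau>0$. This proves the last assertion.
\end{proof}

\section{Discussion and future directions}

For the networks described by (A1)--(A4), the question of~\cite{QC14} has a sharp answer. Mean field theory gives the position of the bump for times $o(\sqrt N)$ and no longer, while it continues to give the shape beyond that time. Changing the synaptic rate does not destabilize the bump. In the limit, neither $\beta$ nor the initial phases affect its path or its destination, and $\beta$ only sets the clock. The initial velocity is Gaussian with variance $\E H(0)^2/(N\Gamma^2)$. Since $\Gamma$ decreases with $\beta$, faster synapses leave the mean field prediction sooner.

The first term of (\ref{Gamma}) is what a formal projection of the rate equation onto its translation mode gives, in the manner of~\cite{IHT,KE}. The second term comes from spiking. The formula $\chi_c'(0)=-g(-c)/4$ can be read as follows. A neuron recruited at the front of the bump fires on average a quarter of a spike less than its rate predicts, and a neuron silenced at the back fires a quarter of a spike more. Both effects hold the bump back. When the flanks contain neurons at threshold, the mobility $1/\Gamma$ therefore saturates as $\beta$ grows, whereas the rate equation lets it increase without bound.

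We have not treated identical neurons. For them the force $H_N$ vanishes in the limit, so any wandering must have another source, and we do not claim that our mechanism accounts for the particular simulations in~\cite{QC14}. The proof also needs a smooth kernel, so the Mexican hat with a corner is not covered. The exponent $\gamma$ has not been optimized. It remains open how long the bump stays pinned, and whether the fluctuations generated by the network itself eventually release it.

\end{document}
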